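\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\DeclareMathOperator{\ops}{ops}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Linear Convergence for\\ Totally Asynchronous Generalized Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pond, Zhao, and Hale gave a linear convergence rate for a distributed generalized momentum algorithm that tolerates unbounded delays. We give a short, self-contained proof of their theorem, with the same algorithm, parameter sets, and rate. We first split a momentum step into a plain gradient step and two linear terms, so that the rate follows from the triangle inequality. Then a single induction on time handles all delays. The original proof applies its Hessian bounds at extrapolated points, which can be infeasible, and we state this hypothesis explicitly. A scalar example shows that the theorem is false without it.
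\end{abstract}

\section{Introduction}
Large optimization problems are often divided among processors that compute and communicate at different speeds. The least restrictive timing model in~\cite{BT} is ``total asynchrony,'' in which old information is eventually replaced but no bound is placed on how long this takes. Projected gradient descent (GD) converges in this model when the Hessian is diagonally dominant~\cite{BT}.

Pond, Zhao, and Hale~\cite{PZH} extended this guarantee to the generalized momentum (GM) algorithm. Their main result~\cite[Theorem~3]{PZH} states that a bound on the error shrinks by an explicit factor $\alpha<1$ in every ``operation cycle,'' a period in which each processor computes a value and delivers it to its neighbors. Its proof differentiates the update in both the current and the previous iterate, determines the signs of the derivatives in two parameter regimes, and unrolls a two-step recursion. It then constructs nested sets, proves that they are invariant, and inducts over cycles.

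In this note we replace that chain with one identity and one induction. The identity confines the objective function to a momentum-free gradient step, and it exhibits $\alpha$ as the sum of three elementary bounds. It shows that a GM step returns a point whose error is at most $\alpha$ times the larger error of its two inputs. The age of those inputs plays no role, which is why the asynchronous result follows at once. The only outside tool is the mean value theorem.

One hypothesis of~\cite{PZH} needs correction. The Hessian bounds are stated there on the constraint set, but are used at extrapolated points that can lie outside it. Read literally, the theorem is false (Section~\ref{sec:example}). We prove it with the bounds imposed on the set where the original proof uses them. This makes no difference for GD, for the heavy ball (HB) algorithm, or for quadratic objectives.

\subsection{Summary of Main Contributions}
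This note provides:
\begin{itemize}
\item A three-term splitting of the GM step that yields the rate $\alpha$ on both parameter sets of~\cite{PZH} (Lemma~\ref{lem:step} and Theorem~\ref{thm:double}).
\item A proof of~\cite[Theorem~3]{PZH} that needs no invariance lemma and no general theorem on asynchronous convergence (Theorem~\ref{thm:main}).
\item A counterexample to the literal hypothesis (Section~\ref{sec:example}), and a change to the gradient at infeasible points under which that hypothesis suffices (Corollary~\ref{cor:clip}).
\end{itemize}

\subsection{Related Work}
The work in~\cite{PZH} builds on totally asynchronous versions of HB~\cite{HB} and of Nesterov's accelerated gradient (NAG) algorithm~\cite{NAG}. The proof in~\cite{NAG} has the same structure as the one described above. The inequality in our Lemma~\ref{lem:step} also occurs as an intermediate estimate in~\cite[Appendix~C]{PZH}. Our contribution is its short derivation and the observation that no other estimate is needed. For linear systems, Chow, Frommer, and Szyld~\cite[Theorem~6]{CFS} obtained a similar sum-of-coefficients condition for the asynchronous second order Richardson method, which is a form of HB.

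The ideas behind our proof are classical. The $\infty$-norm bound for a gradient step is in~\cite[Section~3.1.3]{BT}. Comparing the output of a multi-step method with the worst of its inputs goes back at least to Baudet's asynchronous iterations with memory~\cite{Baudet}. Gaining one contraction factor per cycle is the macro-iteration argument that originates with Miellou~\cite{Miellou}; see~\cite{ElBaz} for a survey and~\cite{FJ} for rates under specific delay models. Moving a linear part of the gradient into the linear dynamics is the loop transformation of control theory, which is applied to momentum with a fixed delay in~\cite{DREAM}. We borrow these ideas, but invoke no result from these works.

\section{Preliminaries and Problem Statements}
This section recalls the setting of~\cite{PZH} and states our goals.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $\nabla_if=\partial f/\partial x_i$, and $H=\nabla^2f$. The Euclidean projection onto $\X$ is $\Pi_\X$. The $\infty$-norm of a pair is $\norm{(x,y)}=\max\{\norm{x},\norm{y}\}$.

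\subsection{The Generalized Momentum Algorithm}
The task is to minimize $f:\R^n\to\R$ over $\X\subset\R^n$. Fix $\gamma>0$ and $\lambda,\beta\geq0$. For $z=(x,y)\in\Z:=\X\times\X$, let
\begin{equation}\label{eq:g}
\begin{aligned}
g(x,y)&=\Pi_\X\big[x+\beta(x-y)-\gamma\nabla f(w)\big],\\
w&=x+\lambda(x-y).
\end{aligned}
\end{equation}
The centralized GM algorithm is $x(l+1)=g(x(l),x(l-1))$. It is HB when $\lambda=0$, NAG when $\lambda=\beta$, and GD when $\lambda=\beta=0$.

\subsection{Problem Statements}
Processor $i\in\V=\{1,\dots,n\}$ owns the coordinate $x_i$ and exchanges messages with a set $\V_i$ of neighbors. Let $\bar\V_i=\V_i\cup\{i\}$. As in~\cite[Section~III]{PZH}, the derivative $\nabla_if$ is taken to depend only on the coordinates indexed by $\bar\V_i$.

\begin{problem}\label{prob:1}
Bound the error of one processor's update by the error of the data that it reads.
\end{problem}

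\begin{problem}\label{prob:2}
Deduce the convergence rate and the operation complexity of~\cite{PZH} directly from that bound.
\end{problem}

\section{Totally Asynchronous Generalized\\ Momentum Method}
This section solves Problem~\ref{prob:1} under three assumptions.

\begin{assumption}\label{ass:X}
$\X=\X_1\times\dots\times\X_n$, where each $\X_i$ is a nonempty compact interval.
\end{assumption}

Thus $\Pi_\X$ clips each coordinate to its interval, so it is nonexpansive in the $\infty$-norm. The point $w$ in~\eqref{eq:g} ranges over the compact box
\[
\X_\lambda=\{x+\lambda(x-y):x,y\in\X\}\supseteq\X .
\]

\begin{assumption}\label{ass:f}
$f$ is of class $C^2$.
\end{assumption}

\begin{assumption}\label{ass:H}
There is a $\mu>0$ such that $H_{ii}(w)\geq\mu+\sum_{j\neq i}|H_{ij}(w)|$ for all $i\in\V$ and $w\in\X_\lambda$.
\end{assumption}

We set
\begin{equation}\label{eq:L}
L=\max_{i\in\V}\max_{w\in\X_\lambda}H_{ii}(w)\geq\mu .
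\end{equation}
In~\cite{PZH}, Assumption~\ref{ass:H} and the maximum in~\eqref{eq:L} are written with $\X$ in place of $\X_\lambda$. Both are nevertheless applied at general points of $\X_\lambda$, in Lemma~5 and Appendix~C of that paper.

Diagonal dominance makes $f$ strongly convex on $\X$. We denote its minimizer over $\X$ by $x^\star$ and set $z^\star=(x^\star,x^\star)$. The $j$th block of $z=(x,y)$ is $z_j=(x_j,y_j)$.

\subsection{The Single Step}
The parameter sets of~\cite{PZH} consist of the triples $(\gamma,\lambda,\beta)$ that satisfy, respectively,
\begin{align*}
C_1:&\quad 0\leq\beta\leq\lambda<\frac{\gamma\mu}{2(1-\gamma\mu)}, && 0<\gamma<\frac{\beta}{\lambda L},\\
C_2:&\quad 0\leq\lambda\leq\beta<\frac{\gamma\mu(1+2\lambda)}{2}, && 0<\gamma<\frac1L .
\end{align*}
With $b=\beta-\gamma\lambda\mu$ and $a=1-\gamma\mu+b$, the rate in~\cite{PZH} is $\alpha=\max\{\alpha_1,\alpha_2\}$, where
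\[
\alpha_1=a^2+b(1+a),\qquad \alpha_2=a+b .
\]

Our proof rests on a rearrangement of~\eqref{eq:g}. Define
\[
p=1-\gamma L,\quad q=\beta-\gamma\lambda L,\quad T(w)=Lw-\nabla f(w),
\]
so that $T/L$ is a gradient step with step size $1/L$. Adding and subtracting $\gamma Lw$ inside the projection gives
\begin{equation}\label{eq:split}
g(x,y)=\Pi_\X\big[\,p\,x+q\,(x-y)+\gamma\,T(w)\,\big].
\end{equation}
The sets $C_1$ and $C_2$ enter the analysis only through the next lemma.

\begin{lemma}\label{lem:param}
If $0<\mu\leq L$ and $(\gamma,\lambda,\beta)\in C_1\cup C_2$, then $p>0$, $q\geq0$, and $\alpha=1+2\beta-\gamma\mu(1+2\lambda)\in(0,1)$.
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:param}.
\end{IEEEproof}

Bounding the three terms of~\eqref{eq:split} separately gives the one estimate that we need.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:X}--\ref{ass:H}, if $(\gamma,\lambda,\beta)\in C_1\cup C_2$, then $\norm{g(z)-x^\star}\leq\alpha\norm{z-z^\star}$ for all $z\in\Z$.
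\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:step}.
\end{IEEEproof}

\subsection{The Double Step}
In~\cite{PZH}, a processor takes two GM steps in its own coordinate each time it computes. From $z=(x,y)$, processor~$i$ produces the block
\begin{equation}\label{eq:u}
u^i(z)=\big(g_i(\hat y,x),\,g_i(x,y)\big),
\end{equation}
where $\hat y$ is $y$ with its $i$th entry replaced by $g_i(x,y)$. This differs from two centralized steps, in which every entry is replaced. The following statement covers both.

\begin{theorem}\label{thm:double}
Under the hypotheses of Lemma~\ref{lem:step}, let $z=(x,y)\in\Z$ and let $\hat y_j\in\{y_j,g_j(z)\}$ for each $j\in\V$. Then
\[
\norm{\big(g(\hat y,x),g(x,y)\big)-z^\star}\leq\alpha\norm{z-z^\star}.
\]
In particular, $\norm{u^i(z)-z_i^\star}\leq\alpha\norm{z-z^\star}$ for all $i\in\V$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:double}.
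\end{IEEEproof}

The choice $\hat y=g(z)$ is the synchronous two-step contraction of~\cite[Theorem~1]{PZH}.

\subsection{The Totally Asynchronous GM Algorithm}\label{sec:alg}
We now recall~\cite[Algorithm~1]{PZH}. Processor $i$ keeps a local copy $z^i(k)\in\Z$, which starts at any $z^i(0)\in\Z$ and changes only in the following two ways.
\begin{enumerate}
\item At each time $k$ in a set $K^i\subseteq\N$, it computes $z^i_i(k+1)=u^i(z^i(k))$ and sends this block to its neighbors.
\item When a block arrives from $j\in\V_i$, it overwrites $z^i_j$. Delays are arbitrary, and each link delivers its messages in order.
\end{enumerate}
The blocks $z^i_j$ with $j\notin\bar\V_i$ are never read or refreshed, and~\cite{PZH} allows them to be assigned freely. For the analysis we set them to $z^\star_j$, which omits them from the error
\[
e(k)=\max_{i\in\V}\norm{z^i(k)-z^\star}.
\]
Setting them to $z^j_j(k)$, as in~\cite[Appendix~C]{PZH}, gives the same $e(k)$.

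For $j\in\bar\V_i$, let $\tau^i_j(k)<k$ be the time at which processor $j$ computed the block $z^i_j(k)$, with $\tau^i_j(k)=-1$ if that block is still an initial value. Thus
\begin{equation}\label{eq:origin}
z^i_j(k)=u^j\big(z^j(s)\big)\quad\text{if } s=\tau^i_j(k)\geq0 .
\end{equation}
Because delivery is in order, each $\tau^i_j$ is nondecreasing.

\section{Convergence Analysis}
This section and the next solve Problem~\ref{prob:2}. In our notation, the timing assumption of~\cite{BT,PZH} reads as follows.

\begin{assumption}\label{ass:TA}
$\tau^i_j(k)\to\infty$ as $k\to\infty$, for all $i\in\V$ and $j\in\bar\V_i$.
\end{assumption}

An operation cycle ends once every processor has computed a new block and all of its neighbors have received it. The end times are therefore given by $t_0=0$ and
\begin{equation}\label{eq:cycle}
t_{m+1}=\min\{k:\tau^i_j(k)\geq t_m\text{ for all }i\in\V,\ j\in\bar\V_i\},
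\end{equation}
and $\ops(k)=m$ for $t_m\leq k<t_{m+1}$. These times increase strictly because $\tau^i_j(k)<k$. They are finite by Assumption~\ref{ass:TA}, so $\ops(k)\to\infty$. We can now state the main theorem of~\cite{PZH}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:X}--\ref{ass:TA} hold and let $(\gamma,\lambda,\beta)\in C_1\cup C_2$. Then $\alpha\in(0,1)$, and for all $k\in\N$ the algorithm of Section~\ref{sec:alg} satisfies
\[
\max_{i\in\V}\norm{z^i(k)-z^\star}\leq\alpha^{\ops(k)}\max_{i\in\V}\norm{z^i(0)-z^\star}.
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

Letting $k\to\infty$ gives the asymptotic convergence asserted in~\cite[Theorem~2]{PZH}. The splitting~\eqref{eq:split} also shows how to proceed when nothing is known about $f$ outside $\X$.

\begin{corollary}\label{cor:clip}
Replace $\X_\lambda$ by $\X$ in Assumption~\ref{ass:H} and in~\eqref{eq:L}. Then Theorems~\ref{thm:double} and~\ref{thm:main} hold if $\nabla f(w)$ in~\eqref{eq:g} is replaced by
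\[
\nabla f(\Pi_\X[w])+L\,(w-\Pi_\X[w]).
\]
In particular, Theorem~\ref{thm:main} holds for every run of the unmodified algorithm that evaluates gradients only in $\X$.
\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{app:clip}.
\end{IEEEproof}

\section{Operation Complexity}
Let $D$ be the diameter of $\Z$ in the $\infty$-norm and let $0<\epsilon<D$. Since $e(0)\leq D$, Theorem~\ref{thm:main} gives $e(k)\leq\epsilon$ as soon as
\[
\ops(k)\geq\rho:=\frac{\log(D/\epsilon)}{\log(1/\alpha)}.
\]
A cycle requires one computation and $|\V_i|$ messages from processor $i$. Hence $\lceil\rho\rceil$ computations and $\lceil\rho\rceil|\V_i|$ messages from each processor $i$ suffice when they form complete cycles. This is the count in~\cite[Theorem~4]{PZH}.

\section{Example}\label{sec:example}
We now show that the Hessian bounds are needed beyond $\X$. Take $n=1$, $\X=[-1,1]$, and the $C^2$ function
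\[
f(x)=\tfrac12x^2+c\,\max\{|x|-1,0\}^3,\qquad c\in\R .
\]
Then $x^\star=0$, and the constants computed on $\X$ alone are $\mu=L=1$. With these constants, $(\gamma,\lambda,\beta)=(\frac34,\frac12,\frac12)$ lies in $C_1\cap C_2$ and $\alpha=\frac12$. Let the processor compute at every time, so that $\ops(k)=k$, and start from $z^1(0)=(1,-1)$. Then $e(0)=1$, $w=2$, and
\[
g(1,-1)=\Pi_\X\big[\tfrac12-\tfrac94c\big].
\]

For $c=1$ we get $g(1,-1)=-1$ and, by symmetry, $g(-1,1)=1$. Hence $u^1(1,-1)=(1,-1)$ and the algorithm never moves, although every printed hypothesis of~\cite[Theorem~3]{PZH} holds and $f''\geq1$ on all of $\R$. So the maximum in~\eqref{eq:L} cannot be restricted to $\X$.

For $c=-1$ we have $f''\leq1$ on all of $\R$, but $g(1,-1)=1$ and $e(1)=1>\alpha$. So Assumption~\ref{ass:H} cannot be restricted to $\X$ either.

For $c=0$ our assumptions hold and $g(1,-1)=\frac12$. Then $e(1)=\alpha\, e(0)$, and the bound in Theorem~\ref{thm:main} is attained.

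\section{Conclusion}
We reproved the linear convergence of totally asynchronous GM from a three-term splitting of its update and an induction on time. We also identified where the Hessian bounds must hold. The rate equals $1-\gamma\mu+2b$ with $b\geq0$, so it is never smaller than the rate $1-\gamma\mu$ certified for GD at the same step size. Explaining the speed-up observed in~\cite{PZH} therefore calls for a different kind of estimate.

\appendices

\section{Proof of Lemma~\ref{lem:param}}\label{app:param}
In $C_1$ we have $\gamma\mu\leq\gamma L<\beta/\lambda\leq1$, so $p,q>0$ and $2b\leq2\lambda(1-\gamma\mu)<\gamma\mu$. In $C_2$ the inequalities $p>0$ and $2b<\gamma\mu$ are part of the definition, and $q\geq\beta-\lambda\geq0$.

In both cases $\mu\leq L$ gives $b\geq q\geq0$ and $a\geq p>0$. Hence $0<\alpha_2=1-\gamma\mu+2b<1$ and $\alpha_1=a\alpha_2+b\leq\alpha_2$. Thus $\alpha=\alpha_2=1+2\beta-\gamma\mu(1+2\lambda)$. \hfill$\blacksquare$

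\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
On the convex set $\X_\lambda$, row $i$ of the Jacobian $LI-H$ of $T$ has absolute sum $L-H_{ii}+\sum_{j\neq i}|H_{ij}|\leq L-\mu$. By the mean value theorem in each component,
\begin{equation}\label{eq:T}
\norm{T(w)-T(x^\star)}\leq(L-\mu)\norm{w-x^\star},\quad w\in\X_\lambda .
\end{equation}
By optimality, $\nabla_if(x^\star)$ can be positive only if $x_i^\star=\min\X_i$, and negative only if $x^\star_i=\max\X_i$. Hence
\[
x^\star=\Pi_\X[x^\star-\gamma\nabla f(x^\star)]=\Pi_\X[\,p\,x^\star+\gamma\,T(x^\star)\,].
\]
Subtract this from~\eqref{eq:split} and set $r=\norm{z-z^\star}$. We have $\norm{x-y}\leq2r$ and $\norm{w-x^\star}\leq(1+2\lambda)r$. Since $\Pi_\X$ is nonexpansive and $p,q\geq0$,
\begin{align*}
\norm{g(z)-x^\star}&\leq\big(p+2q+\gamma(L-\mu)(1+2\lambda)\big)r\\
&=\big(1+2\beta-\gamma\mu(1+2\lambda)\big)r=\alpha r. \tag*{$\blacksquare$}
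\end{align*}

\section{Proof of Theorem~\ref{thm:double}}\label{app:double}
Let $r=\norm{z-z^\star}$. Lemma~\ref{lem:step} gives $\norm{g(z)-x^\star}\leq\alpha r\leq r$. So $(\hat y,x)$ is also a point of $\Z$ within distance $r$ of $z^\star$, and the same lemma gives $\norm{g(\hat y,x)-x^\star}\leq\alpha r$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Lemma~\ref{lem:param} gives $\alpha\in(0,1)$. We prove $e(k)\leq\alpha^{\ops(k)}e(0)$ by strong induction on $k$. Fix $i\in\V$ and $j\in\bar\V_i$, and let $m=\ops(k)$ and $s=\tau^i_j(k)<k$. If $m\geq1$, then $s\geq\tau^i_j(t_m)\geq t_{m-1}$ by~\eqref{eq:cycle}.

Consequently, if $s=-1$, as is always the case at $k=0$, then $m=0$ and the initial block $z^i_j(k)$ has error at most $e(0)$. Otherwise $\ops(s)\geq m-1$, and~\eqref{eq:origin}, Theorem~\ref{thm:double}, and the induction hypothesis give
\[
\norm{z^i_j(k)-z^\star_j}\leq\alpha\,e(s)\leq\alpha^{1+\ops(s)}e(0)\leq\alpha^me(0).
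\]
Taking the maximum over $i$ and $j$ completes the induction. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:clip}}\label{app:clip}
The substitution turns $T(w)$ in~\eqref{eq:split} into $T(\Pi_\X[w])$. The bound~\eqref{eq:T} now holds on $\X$, and $\Pi_\X$ is nonexpansive and fixes $x^\star$. So $\norm{T(\Pi_\X[w])-T(x^\star)}\leq(L-\mu)\norm{w-x^\star}$ for every $w\in\R^n$. Since $\Pi_\X$ acts coordinatewise, processor $i$ still reads only the blocks in $\bar\V_i$. The rest of the argument is unchanged. For $w\in\X$ the substitution has no effect, which gives the last claim. \hfill$\blacksquare$

\end{document}
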